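\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\col}{\mathrm{Col}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\net}{\mathcal{N}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\vv}[1]{\mathbf{#1}}

\title{Deciding Whether a Relational Graph Convolutional\\ Network Has a Sound Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The predictions of a graph neural network (GNN) on a knowledge graph can be explained by Datalog rules that are \emph{sound}, meaning that they never derive a fact the model does not predict. For GNNs with sum aggregation and ReLU activations, Morris, Tena Cucala, Cuenca Grau and Horrocks gave a sufficient condition for an output channel to have no sound rule. In this paper, we give a condition that is necessary and sufficient for all such models with rational weights. A channel has no sound rule if and only if it has a \emph{refutation}: a finite graph with polynomial edge multiplicities that can be checked in one symbolic forward pass. We deduce that the existence of a sound rule is decidable. The problem is coNP-complete for every fixed number of layers $L\ge 2$, and coNEXP-complete in general. We also show that a model of size $s$ with a sound rule has one with $2^{s^{O(L)}}$ variables, and that this bound is optimal. Finally, if the model also aggregates along inverse relations, the problem becomes $\Sigma^0_2$-complete, so no such characterisation is possible.
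\end{abstract}

\section{Introduction}

Knowledge graphs (KGs) record information as unary and binary facts, and they usually omit many facts that are true. Graph neural networks (GNNs), and R-GCN \cite{rgcn} in particular, are a standard tool for predicting the missing facts. Their predictions come without a justification. One way to supply it is to derive the prediction with a Datalog rule that is \emph{sound} for the model: on every dataset, the model predicts all facts that the rule derives.

Sound rules are best understood for models with non-negative weights. With max or sum aggregation, such models are equivalent to programs of tree-like rules with inequalities \cite{maxsum}. This line of work has been extended to scoring functions \cite{scoring} and to mean aggregation \cite{mean}, again for non-negative weights. Wa{\l}\k{e}ga and Cuenca Grau \cite{preservation} give logical characterisations of the GNNs whose predictions are preserved under homomorphisms, injective homomorphisms, or embeddings. A model trained without restrictions need not have any of these properties.

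Morris, Tena Cucala, Cuenca Grau and Horrocks \cite{source} study \emph{sum-GNNs}, a variant of R-GCN with weights of either sign. Their main theorem states that an output channel satisfying a condition called \emph{unboundedness} has no sound rule. In their experiments, ordinary training makes every channel unbounded. They also give a soundness test for channels that they call stable or increasing. As they point out, this classification is not exhaustive, and their methods say nothing about the remaining channels.

Work on GNN verification, surveyed in \cite{survey}, does not close this gap. The closest result is due to Benedikt, Lu and Tan \cite{blt}, who build on Presburger arithmetic with stars \cite{hz}. They show that deciding whether a ReLU network that aggregates over successors accepts some vertex of some graph is NEXP-complete, and NP-complete for a bounded number of layers. That problem asks for a single graph. Ours asks whether there \emph{exists} a rule body such that \emph{all} datasets matching it lead to acceptance, with no bound on either. Testing rules one by one never terminates on a negative instance, and to our knowledge the problem was not known to be decidable.

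\paragraph{Our Contribution}
We introduce \emph{refutable} channels, a class that strictly contains the unbounded ones. Our main result is that, for rational weights, a channel has no sound rule if and only if it is refutable (Theorem~\ref{thm:main}). This covers every model with floating-point weights, evaluated in exact arithmetic. A variant of the condition characterises the channels with no sound tree-like rule (Theorem~\ref{thm:tree}).

The proof bounds the size of a refutation and the size of a smallest sound rule. The first bound gives the exact complexity of deciding whether a sound rule exists, and of checking a given rule on an arbitrary channel (Theorem~\ref{thm:complexity}). The second is doubly exponential in the number of layers, and we show that it is attained (Theorem~\ref{thm:lower}). Finally, we show that aggregation along inverse relations rules out any complete system of finite certificates (Theorem~\ref{thm:inverse}).

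\section{Background}

We use the setting of \cite{source}, with multiplicities added to edges. Throughout, $\NN$ contains $0$, and the constants in bounds such as $s^{O(L)}$ are absolute.

\smallskip\noindent\textbf{Datalog}\quad
The signature has unary predicates $U_1,\dots,U_\delta$, where $\delta\ge1$, and a binary predicate $R^c$ for each $c$ in a finite non-empty set $\col$ of colours. A dataset is a finite set of facts. A rule $r$ has the form $B_1\wedge\dots\wedge B_k\to H$, where $H$ is an atom and each $B_i$ is an atom or an inequality between two different terms. Each variable must occur in a body atom. We write $T_r(D)$ for the set of instances of $H$ under the substitutions that make the body true in $D$.

A constant-free rule with head $U_p(x)$ is \emph{tree-like} if its binary atoms form a tree on its variables, directed away from $x$, and each inequality relates two children of one variable via the same predicate.

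\smallskip\noindent\textbf{Graphs}\quad
A graph consists of a finite set $V$ of vertices, a label $\vv v_0\in\{0,1\}^\delta$ for each $v\in V$, and multiplicities $\mu^c:V\times V\to\NN$ for each $c\in\col$. Vertex $u$ is a \emph{$c$-successor} of $v$ if $\mu^c(v,u)>0$. A graph is \emph{simple} if all multiplicities are $0$ or $1$; loops are allowed. A vertex is \emph{full} if its label is $(1,\dots,1)$.

\smallskip\noindent\textbf{Graph Neural Networks}\quad
A sum-GNN $\net$ with $L\ge1$ layers computes, for each vertex $v$ and each $1\le\ell\le L$,
\begin{equation}\label{eq:gnn}
\vv z_\ell(v)=\vv b_\ell+\vv A_\ell\vv v_{\ell-1}+\sum_{c\in\col}\vv B^c_\ell\sum_{u\in V}\mu^c(v,u)\,\vv u_{\ell-1},
\qquad \vv v_\ell=\sigma_\ell(\vv z_\ell(v)).
\end{equation}
The vector $\vv v_\ell$ has $\delta_\ell$ components, called \emph{channels}, with $\delta_0=\delta_L=\delta$. As in the main theorem of \cite{source}, $\sigma_\ell=\relu$ for $\ell<L$, and $\sigma_L$ is any non-decreasing function.

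We fix an output channel $p$ and a threshold $t$. A vertex $v$ is \emph{accepted} if $\vv v_L[p]\ge t$, and \emph{rejected} otherwise. We assume that $\sigma_L$ takes some value below $t$ and some value at least $t$, since otherwise all vertices get the same verdict.

\smallskip\noindent\textbf{Dataset Transformations and Soundness}\quad
A dataset $D$ is encoded as a simple graph on its constants: the unary facts give the labels, and $R^c(a,b)$ gives $\mu^c(a,b)=1$. We identify $D$ with this graph. The output dataset $T_\net(D)$ contains $U_p(a)$ exactly when $a$ is accepted. A \emph{rule for $p$} is a rule with head predicate $U_p$. It is \emph{sound} if $T_r(D)\subseteq T_\net(D)$ for every dataset $D$.

\smallskip\noindent\textbf{Integer Form}\quad
We call $\net$ \emph{rational} if its weights and biases are rational. Given a common denominator $Q$, multiply all matrices by $Q$ and each $\vv b_\ell$ by $Q^\ell$. This multiplies $\vv z_\ell$ by $Q^\ell$ and makes it integral. Since $\sigma_L$ is non-decreasing, there is an integer $\theta$ such that $\net$ accepts $v$ if and only if the rescaled value satisfies $\vv z_L(v)[p]\ge\theta$.

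The rescaled parameters and $\theta$ make up the \emph{integer form} of $\net$. We always present rational sum-GNNs in this form, and we write $s\ge2$ for its size in bits. Thus $s$ bounds $L$, $|\col|$ and $\delta_0+\dots+\delta_L$.

\section{Characterising the Channels Without Sound Rules}

In this section, we first reduce the existence of a sound rule to a single sequence of rules. We then define refutable channels and show that they are exactly the channels without sound rules.

\subsection{Clique Rules}

Intuitively, the more a rule body demands, the more likely the rule is to be sound. The \emph{clique rule} $r_n$ has variables $x_1,\dots,x_n$ and head $U_p(x_1)$. Its body contains all atoms over these variables and the inequality $x_i\not\approx x_j$ for all $i<j$.

\begin{lemma}\label{lem:clique}
If a rule for $p$ with at most $n$ distinct terms is sound, then $r_n$ is sound.
\end{lemma}

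\begin{proof}
Let $r$ be such a rule, and let $a_1,\dots,a_n$ satisfy the body of $r_n$ in $D$. Map the terms of $r$ injectively to $a_1,\dots,a_n$, sending the head term to $a_1$. Acceptance is invariant under renaming constants, so we may assume that this map fixes the constants of $r$. It makes every body literal of $r$ true in $D$. Hence $a_1$ is accepted.
\end{proof}

\subsection{Refutable Channels}

Recall from \cite{source} that $p$ is \emph{unbounded} if there are a Boolean vector $\vv y_0$ and colours $c_1,\dots,c_L$ such that $(\vv B_L^{c_L}\vv y_{L-1})[p]<0$, where $\vv y_\ell=\relu(\vv B_\ell^{c_\ell}\vv y_{\ell-1})$ for $1\le\ell<L$. In that case, adding facts can drive $\vv z_L(v)[p]$ towards $-\infty$.

A channel can lack sound rules for other reasons. For instance, take one colour, and let $x$ and $y$ count the successors of $v$ that have $U_1$ and $U_2$, respectively. For $\gamma>0$, let $\net_\gamma$ be the two-layer sum-GNN that accepts $v$ if and only if
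\[
\relu(x-\gamma y)+\relu(\gamma y-x)\ge1 .
\]
Its second layer does not aggregate, so $p$ is not unbounded. Yet no rule for $p$ is sound, because we can always add fresh successors until $|x-\gamma y|<1$. For $\gamma=2$ and a clique with $d+1$ vertices, we add exactly $d+1$ successors that have only $U_1$. The added facts must be tuned to the size of the rule, and here a polynomial in $d$ does the tuning. The next definition allows any counterexample of this kind.

\begin{definition}\label{def:refutable}
A \emph{template} $\mathcal T$ is defined like a graph, except that each multiplicity is a polynomial in $\mathbb Z[d]$ that is zero or has a positive leading coefficient. It yields a graph $\mathcal T(d)$ for every large enough $d\in\NN$. A vertex is \emph{eventually rejected} if it is rejected in $\mathcal T(d)$ for all large enough $d$.

A \emph{refutation} of $p$ is a template with two distinct full vertices $a$ and $b$ such that $a$ is eventually rejected and, for each $c\in\col$,
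\[
\mu^c(a,a)=\mu^c(b,a)=1,\qquad \mu^c(a,b)=\mu^c(b,b)=d .
\]
Channel $p$ is \emph{refutable} if it has a refutation.
\end{definition}

The \emph{size} of a template is its length in bits, with each polynomial written as the list of all its coefficients. For rational $\net$, eventual rejection can be checked in polynomial time. We evaluate \eqref{eq:gnn} on polynomials, letting $\relu$ keep a polynomial with a positive leading coefficient and send all others to $0$. The results are correct for all large $d$. Each layer adds only a polynomial amount to the degrees and bit lengths. Vertex $a$ is eventually rejected exactly when $\vv z_L(a)[p]-\theta$ has a negative leading coefficient.

To turn a graph $G$ into a dataset $D_G$, choose $N\ge1$ bounding all multiplicities, and use constants $\langle v,j\rangle$ for $v\in V$ and $1\le j\le N$. Give $\langle v,j\rangle$ the label of $v$, and include $R^c(\langle v,j\rangle,\langle u,j'\rangle)$ whenever $j'\le\mu^c(v,u)$. By induction on layers, each constant $\langle v,j\rangle$ of $D_G$ receives the same vectors as $v$ does in $G$.

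\begin{proposition}\label{prop:sufficient}
Let $\net$ be a sum-GNN with real weights. If $p$ is unbounded, then it is refutable. If $p$ is refutable, then no rule for $p$ is sound.
\end{proposition}

\begin{proof}
For the first claim, we express the counterexample of \cite{source} as a template. Take $a$ and $b$ as in Definition~\ref{def:refutable}. Add a vertex $u_0$ with label $\vv y_0$ and vertices $u_1,\dots,u_{L-1}$ with label $\vv 0$, and write $u_L=a$. Set $\mu^{c_1}(u_1,u_0)=d^{L+1}$ and $\mu^{c_\ell}(u_\ell,u_{\ell-1})=1$ for $2\le\ell\le L$.

Let $1\le\ell<L$. The vectors of $u_\ell$ in layers below $\ell$ do not depend on $d$. Since $\relu$ is positively homogeneous and $1$-Lipschitz, induction shows that the vector of $u_\ell$ in layer $\ell$ is $d^{L+1}\vv y_\ell+O(1)$ as $d\to\infty$. The vectors of $a$ and $b$ in layer $\ell$ are $O(d^\ell)$. Therefore
\[
\vv z_L(a)[p]=d^{L+1}(\vv B_L^{c_L}\vv y_{L-1})[p]+O(d^L)\to-\infty,
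\]
and $a$ is eventually rejected.

For the second claim, let $\mathcal T$ be a refutation and let $n\ge1$. Choose $d\ge n$ so large that $\mathcal T(d)$ is a graph in which $a$ is rejected. In $D_{\mathcal T(d)}$, the constants $\langle a,1\rangle,\langle b,1\rangle,\dots,\langle b,n-1\rangle$ satisfy the body of $r_n$, and $\langle a,1\rangle$ is rejected. So every clique rule is unsound, and Lemma~\ref{lem:clique} applies.
\end{proof}

The first implication is strict. For $\net_2$, a refutation consists of $a$, $b$, and a vertex $u$ that has only $U_1$, with $\mu^c(a,u)=d+1$. Our main theorem reverses the second implication.

\begin{theorem}\label{thm:main}
Let $\net$ be a rational sum-GNN of size $s$ with $L$ layers. There is a number $n^*=2^{s^{O(L)}}$, computable from $s$ and $L$, such that the following are equivalent:
\begin{enumerate}
\item no rule for $p$ is sound;
\item the clique rule $r_{n^*}$ is unsound;
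\item $p$ has a refutation of size $s^{O(L^2)}$;
\item $p$ is refutable.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Appendix~\ref{app:main} contains the full proof. The substantial step is from (2) to (3): one counterexample that contains a large clique must be turned into counterexamples that contain arbitrarily large cliques. The difficulty is that each clique vertex reads the sum of the vectors of all clique vertices, including its own. Copying a vertex therefore changes the vectors of the vertex being copied, and the effect is non-linear.

We proceed in three steps. First, the hidden vectors of any vertex have the form $f(\vv y)$, where $\vv y$ is a vector of natural numbers and $f$ is one of boundedly many affine maps. Every value of $f$ is realised by some vertex.

Second, a large clique has a large set $J$ of vertices that share $f$. Their sum is $f(\vv y')+\alpha f(\vv 0)$, where $\vv y'$ is the sum of their parameters and $\alpha=|J|-1$. By counting, some $b\in J$ has a parameter $\vv y$ that is much smaller than $\vv y'$ in every coordinate. The identity
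\begin{equation}\label{eq:exchange}
f(\vv y')+\alpha f(\vv 0)=d\,f(\vv y)+f(\vv y'-d\vv y)+(\alpha-d)f(\vv 0)
\end{equation}
lets us replace $J$ by $d$ copies of $b$ and some vertices outside the clique, without changing the sum.

Third, once the sign of each ReLU input is fixed, the left side of \eqref{eq:exchange} describes the counterexample by a linear system whose size does not depend on the clique. If $\vv y'$ and $\alpha$ are large enough compared with $\vv y$ and $1$, this system has a polynomial solution with $\vv y'(d)\ge d\,\vv y(d)$ and $\alpha(d)\ge d$. The right side of \eqref{eq:exchange} then gives the refutation.
\end{proof}

Rationality cannot be dropped. The model $\net_{\sqrt2}$ has no sound rule for $p$. In a refutation, the counts $x$ and $y$ at $a$ would be integer polynomials with $y$ non-constant. Then $|x-\sqrt2\,y|\to\infty$, and $a$ would be accepted.

\subsection{Tree-Like Rules}

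Rule extraction often targets tree-like rules \cite{maxsum}, and a channel can have sound rules without having a tree-like one. For example, take one colour. Let $e(v)$ be $1$ if $v$ lacks $U_1$ and $0$ otherwise, and let $g(v)=\relu(1-\sum_u e(u))$. Accept $v$ if $\sum_u(e(u)+g(u))\ge1$, where the sums range over the successors of $v$. Then $v$ is rejected exactly when each of its successors has $U_1$ and has a successor without $U_1$. The rule $R^c(x,x)\to U_p(x)$ is sound. In contrast, any tree can be extended so that its root is rejected.

\begin{definition}
A \emph{tree refutation} of $p$ is a template with a set $W$ of full vertices such that some $a\in W$ is eventually rejected and, for all $w\in W$ and $c\in\col$, there is $w'\in W$ with $\mu^c(w,w')=d$.
\end{definition}

The same method gives the following result, proved in Appendix~\ref{app:tree}.

\begin{theorem}\label{thm:tree}
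Let $\net$ be a rational sum-GNN of size $s$ with $L$ layers. No tree-like rule for $p$ is sound if and only if $p$ has a tree refutation. Moreover, either $p$ has a tree refutation of size $s^{O(L^2)}$, or it has a sound tree-like rule with $2^{s^{O(L)}}$ variables.
\end{theorem}

\section{Deciding Soundness}

In this section, we derive decision procedures from the characterisation, and we show that neither its bounds nor its scope can be substantially improved.

\subsection{Complexity}

\begin{theorem}\label{thm:complexity}
Given a sum-GNN in integer form and a channel $p$, each of the following problems is coNEXP-complete, and coNP-complete for every fixed $L\ge2$:
\begin{enumerate}
\item Is some rule for $p$ sound?
\item Is some tree-like rule for $p$ sound?
\item Is a given constant-free rule for $p$ sound?
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Appendix~\ref{app:complexity} contains the full proof. To establish a negative answer, we guess a template of bounded size and evaluate it symbolically. Hardness follows from propositional satisfiability for fixed $L$, and from \cite{blt} in general.
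\end{proof}

The third problem is a close relative of the satisfiability problem in \cite{blt}; the main novelty lies in the upper bounds for the first two. Together, these procedures remove the limitation noted in \cite{source}: on every channel, we can decide whether sound rules exist and test any candidate.

\subsection{The Size of Sound Rules}

One might hope to find a sound rule, when there is one, by enumerating short bodies. The following result, proved in Appendix~\ref{app:lower}, shows that this can fail badly.

\begin{theorem}\label{thm:lower}
For all $L\ge7$ and $k\ge2$, there is a rational sum-GNN with $L$ layers and size $O(Lk^3)$ that has a sound tree-like rule for $p$, although every sound rule for $p$ has more than $2^{k^{L-6}}$ distinct terms.
\end{theorem}

For $k\ge L$, this is $2^{s^{\Omega(L)}}$. Hence the bounds on rule size in Theorems~\ref{thm:main} and~\ref{thm:tree} are optimal up to the constant in $O(L)$.

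\subsection{Inverse Relations}

A \emph{bidirectional} sum-GNN adds to $\vv z_\ell(v)$ the term $\sum_c\bar{\vv B}^c_\ell\sum_u\mu^c(u,v)\vv u_{\ell-1}$, for further matrices $\bar{\vv B}^c_\ell$. Benedikt, Lu and Tan \cite{blt} show that satisfiability is undecidable for such models, by encoding Diophantine equations. Using their idea, we show in Appendix~\ref{app:inverse} that the existence of a sound rule lies one level higher in the arithmetical hierarchy.

\begin{theorem}\label{thm:inverse}
For bidirectional sum-GNNs in integer form, the existence of a sound rule for $p$ is $\Sigma^0_2$-complete, even with eight layers.
\end{theorem}

Thus neither the positive nor the negative instances are recursively enumerable. For these models, no notion of finite, effectively checkable certificate can capture all channels without sound rules.

\section{Conclusion}

We have characterised the channels of a rational sum-GNN that have no sound Datalog rule, strengthening the sufficient condition of Morris et al.\ to an equivalence. The characterisation yields decision procedures of optimal complexity and a tight bound on the size of a smallest sound rule.

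Our results have several limitations. Like the theorem they strengthen, they assume sum aggregation, ReLU hidden layers, and the canonical encoding of datasets. They do not address link prediction encodings, which restrict the graphs that the model can receive. We have also run no experiments, so we do not know how hard refutations are to find for trained models.

Natural next steps are a practical search for small refutations, an analysis of mean aggregation with weights of either sign, and determining the least depth at which the bidirectional problem is undecidable.

\begin{thebibliography}{99}

\bibitem{blt} Benedikt, M.; Lu, C.-H.; and Tan, T. Decidability of graph neural networks via logical characterizations. arXiv:2404.18151. Extended version of a paper with B.~Motik in \emph{ICALP 2024}.

\bibitem{bgw} Bogart, T.; Goodrick, J.; and Woods, K. 2017. Parametric Presburger arithmetic: logic, combinatorics, and quasi-polynomial behavior. \emph{Discrete Analysis}.

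\bibitem{es} Eisenbrand, F., and Shmonin, G. 2006. Carath\'eodory bounds for integer cones. \emph{Operations Research Letters} 34(5):564--568.

\bibitem{hz} Haase, C., and Zetzsche, G. 2019. Presburger arithmetic with stars, rational subsets of graph groups, and nested zero tests. In \emph{LICS}.

\bibitem{survey} Kuusisto, A., and Lutz, C. 2026. Where modal logic meets machine learning: graph neural networks. arXiv:2612.02011.

\bibitem{mat} Matiyasevich, Y. 1993. \emph{Hilbert's Tenth Problem}. MIT Press.

\bibitem{mean} Morris, M., and Horrocks, I. 2025. Sound logical explanations for mean aggregation graph neural networks. arXiv:2511.11593.

\bibitem{scoring} Morris, M.; Tena Cucala, D.~J.; and Cuenca Grau, B. 2025. Logical expressivity and explanations for monotonic GNNs with scoring functions. arXiv:2508.14091.

\bibitem{source} Morris, M.; Tena Cucala, D.~J.; Cuenca Grau, B.; and Horrocks, I. 2024. Relational graph convolutional networks do not learn sound rules. In \emph{KR}. arXiv:2408.10261.

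\bibitem{pk} Piskac, R., and Kuncak, V. 2008. Linear arithmetic with stars. In \emph{CAV}.

\bibitem{pottier} Pottier, L. 1991. Minimal solutions of linear Diophantine systems: bounds and algorithms. In \emph{RTA}.

\bibitem{rgcn} Schlichtkrull, M.; Kipf, T.~N.; Bloem, P.; van den Berg, R.; Titov, I.; and Welling, M. 2018. Modeling relational data with graph convolutional networks. In \emph{ESWC}.

\bibitem{soare} Soare, R.~I. 1987. \emph{Recursively Enumerable Sets and Degrees}. Springer.

\bibitem{maxsum} Tena Cucala, D.; Cuenca Grau, B.; Motik, B.; and Kostylev, E.~V. 2023. On the correspondence between monotonic max-sum GNNs and Datalog. In \emph{KR}.

\bibitem{preservation} Wa{\l}\k{e}ga, P.~A., and Cuenca Grau, B. 2026. Structural preservation and the logical expressiveness of graph neural networks. arXiv:2606.17882.

\end{thebibliography}

\appendix
\section{Full Proofs}

All networks in this appendix are in integer form. The \emph{height} of an integer affine map, or of a system of linear inequalities, is the largest absolute value of a coefficient. Constant terms count as coefficients. Inequalities between vectors are componentwise.

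\subsection{Linear Systems}

We use two published bounds.

\begin{fact}[Eisenbrand and Shmonin \cite{es}]\label{fact:es}
Let $X\subseteq\mathbb Z^\kappa$ have entries of absolute value at most $C$, where $C\ge1$. Every $\NN$-linear combination of $X$ is an $\NN$-linear combination of at most $2\kappa\log_2(4\kappa C)$ elements of $X$.
\end{fact}

\begin{fact}[Pottier \cite{pottier}]\label{fact:pottier}
Let $E$ be an integer matrix with $m$ rows, in each of which the absolute values sum to at most $R$. Every solution of $E\xi=\vv 0$ over $\NN$ is a sum of solutions over $\NN$ with entries at most $(1+R)^m$.
\end{fact}

Part (a) of the next lemma is standard. Part (b) says that a sufficiently large ratio between two coordinates of a solution can be made arbitrarily large. Polynomial solutions of one-parameter systems are studied in general in \cite{bgw}; we argue directly to obtain explicit bounds.

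\begin{lemma}\label{lem:pump}
Let $\Phi$ be a system of $m$ non-strict linear inequalities over $\NN^\kappa$ with integer coefficients and height at most $C$, and let $\xi^*$ be a solution. Let $H\ge((\kappa+1)C+2)^m$ and $k\ge2\kappa\log_2(4\kappa H)$ be integers.
\begin{enumerate}
\item[(a)] There are $\vv p_0,\dots,\vv p_k\in\{0,\dots,H\}^\kappa$ such that the set $\vv p_0+\NN\vv p_1+\dots+\NN\vv p_k$ contains $\xi^*$ and consists of solutions.
\item[(b)] Let $q>(k+1)H$. There is a vector $\xi(d)$ of polynomials, of degree at most $2k$ and with coefficients in $\{0,\dots,(k+1)H\}$, that solves $\Phi$ for all $d\ge1$. Moreover, for all coordinates $i,i'$ and all large $d$,
\[
\xi^*[i]\ge q\,\xi^*[i']\ \Rightarrow\ \xi(d)[i]\ge d\,\xi(d)[i'],
\qquad
\xi^*[i]\ge q\ \Rightarrow\ \xi(d)[i]\ge d .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Replace each inequality $\vv a\cdot\xi+a_0\ge0$ by $\vv a\cdot\xi+a_0\eta-\zeta=0$, where $\zeta$ is a fresh slack variable and $\eta$ is shared by all rows. Then $\xi^*$ extends to a solution with $\eta=1$. By Fact~\ref{fact:pottier}, it is a sum of solutions with entries at most $H$. Exactly one summand has $\eta=1$, and we let $\vv p_0$ be its $\xi$-part. The $\xi$-parts of the other summands satisfy $\vv a\cdot\xi\ge0$ for every row. By Fact~\ref{fact:es}, their sum is a combination of at most $k$ of them. We take these as $\vv p_1,\dots,\vv p_k$, padding with zero vectors.

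(b) Write $\xi^*=\sum_j\gamma_j\vv p_j$ as in (a), with $\gamma_0=1$, and discard the indices with $\gamma_j=0$. Let $\rho(\gamma)$ be the number of distinct values among the $\gamma_j$ that are smaller than $\gamma$. Define
\[
\xi(d)=\sum_j d^{\,2\rho(\gamma_j)}\vv p_j .
\]
Since $\rho(\gamma_0)=0$, this is a solution for all $d\ge1$. The bounds on degrees and coefficients are immediate.

For a coordinate $i$ with $\xi^*[i]>0$, let $\Gamma_i$ be the largest $\gamma_j$ with $\vv p_j[i]>0$. Then
\[
\Gamma_i\le\xi^*[i]\le(k+1)H\,\Gamma_i<q\,\Gamma_i
\qquad\text{and}\qquad
\deg\xi(d)[i]=2\rho(\Gamma_i).
\]
Suppose that $\xi^*[i]\ge q\,\xi^*[i']$. If $\xi^*[i']=0$, then $\xi(d)[i']=0$ and there is nothing to prove. Otherwise $q\Gamma_i>\xi^*[i]\ge q\Gamma_{i'}$. The degree of $\xi(d)[i]$ therefore exceeds that of $\xi(d)[i']$ by at least $2$, which gives the first implication. If $\xi^*[i]\ge q$, then $\Gamma_i>1=\gamma_0$. So $\xi(d)[i]$ has degree at least $2$, which gives the second.
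\end{proof}

\subsection{Traces and Bundles}

Let $0\le\ell<L$. The \emph{$\ell$-trace} of a vertex $v$ is $\tau_\ell(v)=(\vv v_0,\dots,\vv v_\ell)$. It is a vector of at most $s$ natural numbers, divided into blocks $0,\dots,\ell$. The \emph{$c$-inbox} of $v$ is $\sum_u\mu^c(v,u)\tau_\ell(u)$.

Given a label $\vv x_0$ and a tuple $\vv m=(\vv m^c)_{c\in\col}$ of vectors with this block structure, define
\begin{equation}\label{eq:local}
\vv z_j=\vv b_j+\vv A_j\vv x_{j-1}+\sum_c\vv B_j^c\vv m^c_{j-1},\qquad \vv x_j=\relu(\vv z_j)\qquad(1\le j\le\ell+1).
\end{equation}
Here $\vv z_j$ depends only on $\vv x_0$ and on blocks $0,\dots,j-1$ of $\vv m$. If $\vv x_0$ and $\vv m$ are the label and the inboxes of $v$, then $\vv z_j=\vv z_j(v)$.

\begin{lemma}\label{lem:linear}
Fix a label $\vv x_0$, an integer affine map $\vv m(\xi)$ of height at most $C$, where $C\ge1$, and a point $\xi^*$. There are a system $\Psi$ of at most $s$ linear inequalities satisfied by $\xi^*$ and integer affine maps $\hat{\vv z}_j,\hat{\vv x}_j$ such that, on every solution $\xi$ of $\Psi$, these maps give the vectors \eqref{eq:local} computed from $\vv x_0$ and $\vv m(\xi)$. All heights are at most $2^{s^{O(1)}}C$.
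\end{lemma}

\begin{proof}
Let $\hat{\vv x}_0=\vv x_0$, and define $\hat{\vv z}_j$ from $\hat{\vv x}_{j-1}$ and $\vv m$ as in \eqref{eq:local}. If $\hat{\vv z}_j[i]$ is non-negative at $\xi^*$, add $\hat{\vv z}_j[i]\ge0$ to $\Psi$ and set $\hat{\vv x}_j[i]=\hat{\vv z}_j[i]$. Otherwise, add $\hat{\vv z}_j[i]\le0$ and set $\hat{\vv x}_j[i]=0$. Correctness follows by induction on $j$. Each of the at most $s$ layers multiplies the bound on the height by $2^{O(s)}$.
\end{proof}

An \emph{$\ell$-bundle} is a family of graphs $F(\vv y)$, indexed by a vector $\vv y$ of parameters ranging over $\NN$, together with a weight $\omega_u(\vv y)$ for each vertex $u$. The vertices and labels are fixed. The multiplicities and weights are affine in $\vv y$ with coefficients in $\NN$. We require that the \emph{value}
\[
f(\vv y)=\sum_u\omega_u(\vv y)\,\tau_\ell(u),\qquad\text{with traces taken in }F(\vv y),
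\]
is also affine in $\vv y$ with coefficients in $\NN$. The height of the bundle is the largest height of all these maps. The bundle is \emph{rooted} if one vertex has the constant weight $1$ and all others have weight $0$.

To \emph{attach} a bundle to a vertex $w$ by colour $c$, we add a disjoint copy of it and set $\mu^c(w,u)=\omega_u(\vv y)$. No edge leaves the copy, so its traces are unchanged. It therefore contributes $f(\vv y)$ to the $c$-inbox of $w$.

The next lemma adapts the elimination of Kleene stars from linear arithmetic \cite{pk,hz}, which was applied to GNNs in \cite{blt}. We include a proof because we need the realising graphs as well as their traces.

\begin{lemma}\label{lem:bundle}
There are integers $\beta_\ell=s^{O(\ell)}$ and $\nu_\ell=s^{O(\ell^2)}$, computable from $s$ and $\ell$, such that the following hold for $0\le\ell<L$, where $K_\ell=\lceil2s\log_2(4s2^{\beta_\ell})\rceil$.
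\begin{enumerate}
\item[(a)] The $\ell$-trace of any vertex in any graph is a value of a rooted $\ell$-bundle with at most $\nu_\ell$ vertices and height at most $2^{\beta_\ell}$.
\item[(b)] Any finite sum of $\ell$-traces is a value of an $\ell$-bundle with $2K_\ell$ parameters, at most $2K_\ell\nu_\ell$ vertices, and height at most $K_\ell2^{\beta_\ell}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Statement (a) holds for $\ell=0$ with a single vertex and $\beta_0=\nu_0=1$.

\emph{From (a) to (b).} Write the sum as $\sum_{i\in I}f_i(\vv y_i)$, where $f_i(\vv y)=f_i(\vv 0)+P_i\vv y$ is the value of a rooted bundle $F_i$ as in (a). By Fact~\ref{fact:es}, $\sum_iP_i\vv y_i$ is an $\NN$-linear combination of at most $K_\ell$ columns of the matrices $P_i$. Keep one parameter for each of these columns, and set all other parameters to zero. Let $I_1$ be the set of the at most $K_\ell$ indices that retain a parameter. By Fact~\ref{fact:es} again, $\sum_{i\notin I_1}f_i(\vv 0)$ is an $\NN$-linear combination of the vectors $f_i(\vv 0)$ for $i$ in a set $I_2$ of size at most $K_\ell$.

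Take the disjoint union of the restricted bundles $F_i$ for $i\in I_1$ and the graphs $F_i(\vv 0)$ for $i\in I_2$. Give the roots of the former the weight $1$, and give each root of the latter a fresh parameter as its weight. Pad with unused parameters. The value is affine and attains the given sum. Its constant term is $\sum_{i\in I_1}f_i(\vv 0)$, and all other coefficients of the bundle are at most $2^{\beta_\ell}$.

\emph{From (b) for $\ell$ to (a) for $\ell+1<L$.} Let $v$ be a vertex. Each inbox of $v$ is a finite sum of $\ell$-traces. Create a root with the label of $v$. For each colour $c$, attach to it by $c$ a bundle as in (b) for the $c$-inbox of $v$, using disjoint parameters. Let $\xi$ collect these $\kappa\le2sK_\ell$ parameters. The inboxes of the root are affine in $\xi$, and they equal those of $v$ at some $\xi^*$.

Apply Lemma~\ref{lem:linear} to obtain $\Psi$, and then Lemma~\ref{lem:pump}(a) to $\Psi$ and $\xi^*$. Substitute $\xi=\vv p_0+\sum_j\vv y[j]\vv p_j$. For every $\vv y$ this is a solution of $\Psi$, so the $(\ell+1)$-trace of the root is an integer affine function of $\vv y$. This function is non-negative for all $\vv y$, so its coefficients lie in $\NN$. It attains $\tau_{\ell+1}(v)$.

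The system $\Psi$ has at most $s$ inequalities, $\kappa\le s^{O(1)}\beta_\ell$ unknowns, and height $2^{s^{O(1)}\beta_\ell}$. So we can take $H=2^{s^{O(1)}\beta_\ell}$ in Lemma~\ref{lem:pump}. The substitution multiplies heights by at most $(\kappa+1)H$. Hence we may set $\beta_{\ell+1}=s^{O(1)}\beta_\ell$ and $\nu_{\ell+1}=1+2sK_\ell\nu_\ell$, which gives the stated bounds.
\end{proof}

From now on, traces, inboxes and bundles refer to $\ell=L-1$. We drop the index from $\tau$, $\beta$, $\nu$ and $K$. Thus $\beta,K\le s^{O(L)}$ and $\nu\le s^{O(L^2)}$.

\subsection{Selecting and Replicating Vertices}

We first find a vertex that accounts for only a small part of a sum of traces.

\begin{definition}\label{def:light}
Let $q\ge1$ be an integer. A vertex $u$ is \emph{$q$-light} for a set $J$ of vertices if there are a rooted bundle with value $f$, and $\vv y,\vv y'\in\NN^K$ and $\alpha\in\NN$, such that
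\[
\tau(u)=f(\vv y),\qquad\sum_{v\in J}\tau(v)=f(\vv y')+\alpha f(\vv 0),\qquad\vv y'\ge q\vv y,\qquad\alpha\ge q .
\]
The bundle must have $K$ parameters, at most $\nu$ vertices, and height at most $2^\beta$.
\end{definition}

\begin{lemma}\label{lem:select}
Let $n(q)=(2^\beta+1)^{s(K+1)}(Kq+1)$. Every set of $n(q)$ vertices of a graph has a subset $J$ that contains a vertex that is $q$-light for $J$.
\end{lemma}

\begin{proof}
For each vertex $v$ in the set, Lemma~\ref{lem:bundle}(a) gives $\tau(v)=f_v(\vv y_v)$. By Fact~\ref{fact:es}, we may assume that $\vv y_v$ has at most $K$ non-zero entries. After fixing the other parameters to zero and padding, each bundle has exactly $K$ parameters. There are at most $(2^\beta+1)^{s(K+1)}$ possible maps $f_v$, so some set $J$ of $Kq+1$ vertices shares one map $f$.

Let $\vv y'=\sum_{v\in J}\vv y_v$ and $\alpha=Kq$. As $f$ is affine, $\sum_{v\in J}\tau(v)=f(\vv y')+\alpha f(\vv 0)$. For each coordinate $i$, fewer than $q$ vertices $v\in J$ have $q\,\vv y_v[i]>\vv y'[i]$, since $q$ of them would together exceed $\vv y'[i]$. There are $K$ coordinates and $|J|>Kq$, so some $u\in J$ has $q\vv y_u\le\vv y'$.
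\end{proof}

A skeleton marks the part of a counterexample that we keep, and the successors that we replicate.

\begin{definition}
A \emph{$q$-skeleton} in a simple graph consists of a finite set $W$ of \emph{anchors}, a map $\pi$ from $W$ to the vertices, and the following data for each $w\in W$ and $c\in\col$:
\begin{itemize}
\item a set $N_{w,c}\subseteq W$ that $\pi$ maps injectively to $c$-successors of $\pi(w)$;
\item optionally, an anchor $h_{w,c}$ and a set $J_{w,c}$ of $c$-successors of $\pi(w)$, disjoint from $\pi(N_{w,c})$, such that $\pi(h_{w,c})$ is $q$-light for $J_{w,c}$. In this case we call $(w,c)$ \emph{thick}.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:replicate}
For each $M\ge1$, there is an integer $q_M=2^{M^{O(1)}s^{O(L)}}$, computable from $M$, $s$ and $L$, with the following property. Consider a $q_M$-skeleton with at most $M$ anchors, and an anchor $a$ such that $\pi(a)$ is rejected. Then there is a template of size $M^{O(1)}s^{O(L^2)}$ whose vertices include $W$ and in which:
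\begin{enumerate}
\item[(i)] each anchor $w$ has the label of $\pi(w)$;
\item[(ii)] for anchors $w$ and $u$, we have $\mu^c(w,u)=[u\in N_{w,c}]+d\cdot[(w,c)\text{ is thick and }u=h_{w,c}]$, where $[\cdot]$ is $1$ if the condition holds and $0$ otherwise;
\item[(iii)] no edge leads from outside $W$ into $W$;
\item[(iv)] $a$ is eventually rejected.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with a $q$-skeleton for an arbitrary $q$, and fix $q_M$ along the way.

\emph{The linear system.} For each pair $(w,c)$, consider the $c$-successors of $\pi(w)$ that lie outside $\pi(N_{w,c})$ and, if the pair is thick, outside $J_{w,c}$. By Lemma~\ref{lem:bundle}(b), the sum of their traces is a value of a bundle $G_{w,c}$, whose value map we call $g_{w,c}$. For a thick pair, let $F_{w,c}$ be the rooted bundle from Definition~\ref{def:light}, with value $f_{w,c}$.

The vector $\xi$ of unknowns consists of:
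\begin{itemize}
\item a vector $\vv t_w$ of the same shape as a trace, for each anchor $w$;
\item the parameters $\vv e_{w,c}$ of $G_{w,c}$, for each pair;
\item vectors $\vv y_{w,c},\vv y'_{w,c}\in\NN^K$ and a number $\alpha_{w,c}$, for each thick pair.
\end{itemize}
Define
\begin{equation}\label{eq:inbox}
\vv m^c_w(\xi)=\sum_{u\in N_{w,c}}\vv t_u+g_{w,c}(\vv e_{w,c})+f_{w,c}(\vv y'_{w,c})+\alpha_{w,c}f_{w,c}(\vv 0),
\end{equation}
omitting the last two terms if $(w,c)$ is not thick. This map is affine in $\xi$.

Let $\xi^*$ assign $\tau(\pi(w))$ to $\vv t_w$, and assign to the other unknowns the values supplied by Lemma~\ref{lem:bundle}(b) and Definition~\ref{def:light}. Then $\vv m^c_w(\xi^*)$ is the $c$-inbox of $\pi(w)$. For each $w$, apply Lemma~\ref{lem:linear} to the label of $\pi(w)$, the map $\vv m_w=(\vv m_w^c)_c$, and $\xi^*$. This yields $\Psi_w$, $\hat{\vv z}_{w,j}$ and $\hat{\vv x}_{w,j}$. Let $\Phi$ consist of the following constraints, with each equation written as two inequalities:
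\begin{enumerate}
\item[(C1)] $\Psi_w$, for each $w\in W$;
\item[(C2)] $\vv t_w=(\hat{\vv x}_{w,0},\dots,\hat{\vv x}_{w,L-1})$, for each $w\in W$;
\item[(C3)] $\vv t_{h_{w,c}}=f_{w,c}(\vv y_{w,c})$, for each thick pair;
\item[(C4)] $\hat{\vv z}_{a,L}[p]\le\theta-1$.
\end{enumerate}
Then $\xi^*$ solves $\Phi$.

\emph{The choice of $q_M$.} The system has at most $Ms^{O(1)}$ inequalities, $Ms^{O(L)}$ unknowns, and height $2^{s^{O(L)}}$. These bounds depend on neither $q$ nor the graph. We can therefore fix $H=2^{M^{O(1)}s^{O(L)}}$ and $k=M^{O(1)}s^{O(L)}$, depending only on $M$, $s$ and $L$, that meet the hypotheses of Lemma~\ref{lem:pump} for every such system. Set $q_M=(k+1)H+1$, and now let $q=q_M$.

Lemma~\ref{lem:pump}(b) gives a polynomial solution $\xi(d)$. By the two inequalities in Definition~\ref{def:light}, every thick pair satisfies
\begin{equation}\label{eq:room}
\vv y'_{w,c}(d)-d\,\vv y_{w,c}(d)\ge\vv 0\qquad\text{and}\qquad\alpha_{w,c}(d)-d\ge0
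\end{equation}
for all large $d$.

\emph{The template.} Start with $W$, labelled and connected as in (i) and (ii). For each pair $(w,c)$, attach $G_{w,c}$ to $w$ by $c$, with parameters $\vv e_{w,c}(d)$. For a thick pair, also attach two copies of $F_{w,c}$ to $w$ by $c$. The first has parameters $\vv y'_{w,c}(d)-d\,\vv y_{w,c}(d)$. The second has parameters $\vv 0$, and the edge to its root has multiplicity $\alpha_{w,c}(d)-d$.

By \eqref{eq:room}, all multiplicities are non-negative for large $d$. So this is a template, and it satisfies (i)--(iii). It has at most $M+Ms(2K+2)\nu$ vertices. Its polynomials have degree at most $2k+1$ and coefficients of $M^{O(1)}s^{O(L)}$ bits. This gives the size bound.

\emph{Eventual rejection.} Fix $d\ge1$ satisfying \eqref{eq:room}, and evaluate all unknowns at $\xi(d)$. Dropping the subscripts $w,c$, the $c$-inbox of an anchor $w$ in the resulting graph is
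\[
\sum_{u\in N}\tau(u)+g(\vv e)+d\,\tau(h)+f(\vv y'-d\vv y)+(\alpha-d)f(\vv 0),
\]
where the last three terms are absent if the pair is not thick. If we replace the trace of each anchor $u$ in this expression by $\vv t_u$, then (C3) and \eqref{eq:exchange} turn it into \eqref{eq:inbox}.

We show by induction on $j<L$ that $\tau(w)$ and $\vv t_w$ agree on blocks $0,\dots,j$ for all anchors $w$. For $j=0$, this follows from (i) and (C2). Suppose that it holds for $j$. By the previous paragraph, the inboxes of each anchor $w$ agree with $\vv m_w$ on blocks $0,\dots,j$. Hence $\vv z_{j+1}(w)$ is the vector computed by \eqref{eq:local} from the label of $w$ and $\vv m_w$. By (C1), it equals $\hat{\vv z}_{w,j+1}$, and its ReLU equals $\hat{\vv x}_{w,j+1}$. If $j+1<L$, then (C2) gives the claim for $j+1$. For $j=L-1$, we obtain $\vv z_L(a)[p]\le\theta-1$ from (C4). Thus $a$ is rejected, which proves (iv).
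\end{proof}

\subsection{Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $n^*=n(q_2)+1$, which is $2^{s^{O(L)}}$. It is immediate that (1) implies (2) and that (3) implies (4). Proposition~\ref{prop:sufficient} shows that (4) implies (1).

Assume (2). Then some dataset has distinct constants $a_1,\dots,a_{n^*}$ that satisfy the body of $r_{n^*}$, with $a_1$ rejected. By Lemma~\ref{lem:select}, there are $J\subseteq\{a_2,\dots,a_{n^*}\}$ and $u\in J$ such that $u$ is $q_2$-light for $J$.

Let $W=\{a,b\}$, with $\pi(a)=a_1$ and $\pi(b)=u$. For all $w\in W$ and $c\in\col$, set $N_{w,c}=\{a\}$, $h_{w,c}=b$ and $J_{w,c}=J$. This is a $q_2$-skeleton, because every $a_i$ is a $c$-successor of both $a_1$ and $u$. The template given by Lemma~\ref{lem:replicate} is a refutation of size $s^{O(L^2)}$, so (3) holds.
\end{proof}

\subsection{Theorem~\ref{thm:tree}}\label{app:tree}

\begin{proof}
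Let $\mathcal T$ be a tree refutation, and let $r$ be a tree-like rule for $p$. Choose $d$, at least the number of variables of $r$, so large that $\mathcal T(d)$ is a graph in which $a$ is rejected. In $D_{\mathcal T(d)}$, each copy of a vertex of $W$ is full. For every colour, it has at least $d$ successors that are again such copies. We can therefore match the body of $r$ from the root downwards, starting at $\langle a,1\rangle$ and sending siblings via the same predicate to distinct constants. Since $\langle a,1\rangle$ is rejected, $r$ is unsound.

It remains to prove the final sentence of the theorem, which also gives the converse. Let $W$ be the set of words over $\col$ of length at most $L$. Let $M=(s+1)^L\ge|W|$ and $n=n(q_M)=2^{s^{O(L)}}$. Consider the tree-like rule in which each variable of depth less than $L$ has $n$ pairwise unequal children of each colour, those of depth $L$ are leaves, and all variables carry all unary predicates. It has at most $(ns+1)^L=2^{s^{O(L)}}$ variables. If it is sound, we are done.

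Otherwise, fix a match of its body in a dataset such that the image of the root is rejected. We assign a variable of depth $|w|$ to each $w\in W$, and let $\pi(w)$ be the image of that variable. The empty word, which we call $a$, is assigned the root. Suppose that $w$ has been assigned a variable, with $|w|<L$, and let $c\in\col$. The $c$-children of this variable are matched to $n$ distinct $c$-successors of $\pi(w)$. Among them, Lemma~\ref{lem:select} gives a set $J_{w,c}$ and a $q_M$-light vertex for it. Assign to $wc$ the child matched to that vertex, and put $h_{w,c}=wc$. With all sets $N_{w,c}$ empty, we obtain a $q_M$-skeleton.

Lemma~\ref{lem:replicate} gives a template of size $s^{O(L^2)}$. At each anchor of length $L$, add a loop of multiplicity $d$ in every colour. By (ii) and (iii), these anchors are at distance $L$ from $a$. The only edges on which $\vv z_L(a)$ depends are those leaving vertices at distance less than $L$ from $a$. So $a$ is still eventually rejected, and the template is a tree refutation.
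\end{proof}

\subsection{Theorem~\ref{thm:complexity}}\label{app:complexity}

In the remaining constructions, we use the fact that a hidden channel can be carried unchanged to later layers, since it is non-negative. We take $\sigma_L=\relu$ and $t=\theta=1$, and we set all output channels other than $p$ to zero.

\begin{proof}
\emph{Upper bounds.} By Theorems~\ref{thm:main} and~\ref{thm:tree}, the answer to problem (1) or (2) is negative exactly when a suitable template of size $s^{O(L^2)}$ exists. Such a template can be checked in time polynomial in its size and $s$. The size is polynomial for fixed $L$, and at most exponential in general since $L\le s$.

For problem (3), we guess a template and a map from the variables of the rule $r$ to its vertices. We check that unary body atoms hold in the labels, that binary body atoms are sent to edges of multiplicity $1$, that the inequalities hold, and that the head variable is sent to an eventually rejected vertex. If so, the constants $\langle v,1\rangle$ of $D_{\mathcal T(d)}$ show for large $d$ that $r$ is unsound.

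Conversely, suppose that $r$ is unsound, and let $W$ be the set of constants in a match that witnesses this. Let $\pi$ be the identity, let $N_{w,c}$ be the set of $c$-successors of $w$ in $W$, and declare no pair thick. Lemma~\ref{lem:replicate} gives a template of size $|r|^{O(1)}s^{O(L^2)}$ that passes the checks.

\emph{Lower bounds.} In both reductions below, a satisfiable instance yields a network with no sound rule for $p$. An unsatisfiable instance yields a network that accepts every vertex. This proves hardness for all three problems, using the rule $U_1(x)\to U_p(x)$ for the third.

Fix $L\ge2$, and let $\varphi$ be a CNF formula over $U_1,\dots,U_\delta$. View labels as truth assignments, and use one colour. Layer $1$ computes the constant $1$ and, for each clause, $\relu(1-j)$, where $j$ is the number of true literals in the clause. Carry these channels to layer $L-1$. Let $e(u)$ be the sum of the clause channels at $u$, which is the number of clauses falsified by its label. Set
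\[
\vv z_L(v)[p]=1+\sum_u(e(u)-1),
\]
summing over the successors of $v$. If $\varphi$ is unsatisfiable, every vertex is accepted. Otherwise, any vertex becomes rejected once we add enough fresh successors labelled with a satisfying assignment. Then all clique rules are unsound, and Lemma~\ref{lem:clique} applies.

For unbounded $L$, we use \cite[Theorem 6.20 and Table I]{blt}. It states that the following problem is NEXP-complete: given a rational network of the form \eqref{eq:gnn} with one colour, ReLU in all layers and any output dimension, is the first output at least $1/2$ at some vertex of some simple graph? In integer form, this condition reads $\vv z_L(v)[1]\ge\theta'$ for an integer $\theta'$. Replace the last layer by the single channel $e(v)=\relu(\vv z_L(v)[1]-\theta'+1)$. Add a layer whose channel $p$ has pre-activation $1-\sum_ue(u)$, summing over successors. If the instance is unsatisfiable, every vertex is accepted. Otherwise, any vertex becomes rejected once we add a disjoint copy of a witnessing graph and an edge to its witnessing vertex.
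\end{proof}

\subsection{Theorem~\ref{thm:lower}}\label{app:lower}

The next lemma is used for both Theorem~\ref{thm:lower} and Theorem~\ref{thm:inverse}. Note that the proof of Lemma~\ref{lem:clique} also applies to bidirectional networks.

\begin{lemma}\label{lem:gadget}
Let $\mathcal M$ consist of $\ell\ge1$ ReLU layers with integer parameters, possibly bidirectional. Let $\err$ and $\val$ be sums of channels in layer $\ell$, and let
\[
X=\{\val(w)\mid w\text{ is a vertex of a simple graph and }\err(w)=0\}.
\]
One can construct a network with $\ell+4$ layers, bidirectional only if $\mathcal M$ is, such that:
\begin{enumerate}
\item[(a)] if $X$ is finite, then some tree-like rule for $p$ is sound;
\item[(b)] if $n\in X$ and $n\ge1$, then $r_n$ is unsound.
\end{enumerate}
The construction adds three predicates and a constant number of channels per hidden layer.
\end{lemma}

\begin{proof}
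Add unary predicates $Y$ and $Z$ and a binary predicate $S$, all ignored by $\mathcal M$. In this proof, successors are $S$-successors, and sums range over the successors $u$ of $v$. Let $z(v)\in\{0,1\}$ indicate $Z$, and let $n_Y(v)$ and $n_Z(v)$ count the successors with $Y$ and with $Z$.

Alongside $\mathcal M$, layer $1$ computes $z$, $1-z$, $n_Z$ and $y=\relu(n_Y-n_Z)$, and these are carried forward. Layer $\ell+1$ computes $\err$ and $\relu(y-\val)$, whose sum we call $e$. Layer $\ell+2$ computes the four ReLU terms in
\[
\phi=\relu(e-z)-\relu(e-1)+\relu(y-1+z)-\relu(y-1).
\]
Since $e$ and $y$ are natural numbers, $\phi=\min(e,1)$ if $z=0$, and $\phi=\min(y,1)$ if $z=1$. Layer $\ell+3$ computes
\[
\sum_u\phi(u),\qquad\relu\Big(\sum_u(1-z(u))-1\Big),\qquad\relu\Big(n_Z(v)-\sum_uy(u)\Big).
\]
The last layer adds these three values, so $v$ is rejected exactly when all three are zero.

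(a) Let $n=\max(X\cup\{0\})$, and suppose that $v$ is rejected. Then its successors with $Z$ have $y=0$. It has at most one other successor $w$, and this satisfies $\err(w)=0$ and $y(w)\le\val(w)\le n$. Hence $n_Z(v)\le n$. The tree-like rule that asks for $n+1$ distinct successors with $Z$ is therefore sound.

(b) Take the dataset of all facts over constants $a_1,\dots,a_n$. Add a disjoint simple graph over the original signature that has a vertex $w$ with $\err(w)=0$ and $\val(w)=n$. Add $S(a_1,w)$, and give $w$ exactly $n$ fresh successors that have only $Y$. Then $y(a_i)=0$ for all $i$, while $y(w)=n$, $e(w)=0$ and $n_Z(a_1)=n$. All three values vanish at $a_1$, so $r_n$ is unsound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use one unary predicate $U$ and colours $1,\dots,k$. Let $h=L-5$. For $1\le j\le h$, we define channels $\inn_j$ and $\out_j$, and a sum of channels $\err_j$, in layer $j$.

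Let $\inn_1(v)$ count the $1$-successors of $v$ with $U$, and let $\out_1=2\,\inn_1$ and $\err_1=0$. For the step, let $I_c$, $O_c$ and $E_c$ be the sums of $\inn_j$, $\out_j$ and $\err_j$ over the $c$-successors of $v$. Set
\[
\inn_{j+1}(v)=I_1,\qquad\out_{j+1}(v)=O_k,\qquad\err_{j+1}(v)=\sum_{c=1}^kE_c+\sum_{c=1}^{k-1}|O_c-I_{c+1}| .
\]
Each absolute value is a sum of two ReLU channels, so the layers have width $O(k)$.

Let $\gamma_j=2^{k^{j-1}}$. We claim that $\err_j(v)=0$ implies $\out_j(v)=\gamma_j\,\inn_j(v)$. This is clear for $j=1$. If $\err_{j+1}(v)=0$, then $\err_j$ vanishes at all successors of $v$, so $O_c=\gamma_jI_c$ for all $c$. Together with $O_c=I_{c+1}$, this gives $O_k=\gamma_j^kI_1=\gamma_{j+1}I_1$.

Moreover, for each $i\in\NN$ there is a tree whose root has $\err_j=0$ and $\inn_j=i$. For $j=1$, take a star. For $j+1$, give the root one successor of each colour $c$, namely the root of a tree with $\err_j=0$ and $\inn_j=i\gamma_j^{c-1}$.

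In layer $h+1$, let $\err=\err_h+\relu(\inn_h-1)$ and $\val=\out_h$. Then $X=\{0,\gamma_h\}$. Lemma~\ref{lem:gadget} gives a network with $h+5=L$ layers. It has $k+1$ colours, width $O(k)$ and bounded parameters, so its size is $O(Lk^3)$. It has a sound tree-like rule, and $r_{\gamma_h}$ is unsound. By Lemma~\ref{lem:clique}, every sound rule for $p$ has more than $\gamma_h=2^{k^{L-6}}$ distinct terms.
\end{proof}

\subsection{Theorem~\ref{thm:inverse}}\label{app:inverse}

\begin{proof}
The problem asks whether there is a rule $r$ such that $T_r(D)\subseteq T_\net(D)$ for all $D$. The inclusion is decidable, so the problem is in $\Sigma^0_2$.

Deciding whether a recursively enumerable set $X\subseteq\NN$, given by an index, is finite is $\Sigma^0_2$-complete \cite{soare}. By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{mat}, we can compute from the index a system of equations in unknowns $x_1,\dots,x_m$ such that $X$ is the set of values of $x_1$ in its solutions over $\NN$. After introducing unknowns for subterms, each equation has the form $x_i=1$, $x_i+x_j=x_k$, or $x_ix_j=x_k$.

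We build four layers over the colours $1,\dots,m$. Layer $1$ computes the constant $1$. Layer $2$ computes the numbers $o_i(v)$ of $i$-successors and $\iota_i(v)$ of $i$-predecessors of $v$. The values $o_i$ are carried forward. Layer $3$ computes $\relu(\iota_i(u)-1)$ and the sum $P_{ij}(u)$ of $o_j$ over the $i$-predecessors of $u$.

At a vertex $w$, interpret $x_i$ as $o_i(w)$, and interpret the product $x_ix_j$ as the sum of $P_{ij}$ over the $i$-successors of $w$. For each equation, layer $4$ computes the positive and negative parts of the difference between its sides. For each $i$, it also computes the sum of $\relu(\iota_i-1)$ over the $i$-successors of $w$. Let $\err$ be the sum of all these channels, and let $\val=o_1$.

If $\err(w)=0$, then $w$ is the only $i$-predecessor of each of its $i$-successors. The product $x_ix_j$ is then interpreted as $o_i(w)o_j(w)$. So $(o_1(w),\dots,o_m(w))$ solves the system, and $\val(w)\in X$. Conversely, given a solution, the centre $w$ of a star with $x_i$ leaves of each colour $i$ has $\err(w)=0$ and $\val(w)=x_1$.

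Hence $X$ is the set in Lemma~\ref{lem:gadget}, which gives a network with eight layers. If $X$ is finite, this network has a sound rule for $p$. If $X$ is infinite, then $r_n$ is unsound for arbitrarily large $n$, and by Lemma~\ref{lem:clique} no rule for $p$ is sound.
\end{proof}

\end{document}
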